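# Online Weighted Paging with Unknown Weights: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In weighted paging with unknown weights, an algorithm learns the cost of a page only through the random samples it sees when evicting that page. Levy, Touitou and Rosenberg (NeurIPS 2024) gave an algorithm with expected cost $O(\log k)\cdot\mathrm{OPT}+\tilde O(\sqrt{nT})$, for $k$ cache slots, $n$ pages and $T$ requests. Their proof carries changing confidence bounds through both a fractional solver and a rounding scheme.

We give a short, self-contained proof that separates learning from paging. Each weight is estimated once, up to a constant factor, and the estimate is never revised. What remains is paging with known weights, for which we include a finite, elementary argument. The proof also improves the additive term to $O(n\log n)$, independently of $T$.

## 1 Introduction

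**Online weighted paging.** In online weighted paging (OWP), requested pages must be brought into a cache with $k$ slots, and evicting a page $p$ costs its weight $w_p$. For known weights, the best randomized competitive ratio is $\Theta(\log k)$ [4, 10]. Levy, Touitou and Rosenberg [13] introduced the version with unknown weights (OWP-UW), in which an eviction of $p$ reveals only a random sample with mean $w_p$. They showed that the ratio $O(\log k)$ remains achievable, with an additive regret of $\tilde O(\sqrt{nT})$.

**Multiplicative estimation.** The approach of [13] comes from multi-armed bandits, where estimates must become ever more accurate. But an algorithm that may lose a factor of $O(\log k)$ needs each weight only up to a constant factor. Such an estimate takes about $(\log n)/w_p$ samples, each of cost $w_p$. Every page can therefore be learned at cost $O(\log n)$, however light it is.

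### 1.1 Our Results

Let $H_k=1+\frac12+\dots+\frac1k$ and $H_0=0$.

**Theorem 1.** *OWP-UW has a randomized algorithm $\mathrm{ON}$ that satisfies, on every input $Q$,*
$$\mathbb E[\mathrm{ON}(Q)]\le 288H_k\cdot \mathrm{OPT}(Q)+2n\log_2 n+92n .$$
*The expectation is over the samples and the random choices of $\mathrm{ON}$. In particular,*
$$\mathbb E[\mathrm{ON}(Q)]\le O(\log k)\cdot \mathrm{OPT}(Q)+\tilde O(\sqrt{nT}).$$

The second bound is the main theorem of [13]. It follows from the first because $n$ counts the requested pages, so $n\le T$ and hence $n\le\sqrt{nT}$.

In [13], the regret term is described as tight, by appeal to the bandit lower bound. That lower bound concerns a comparison with $1\cdot\mathrm{OPT}$. Theorem 1 shows that it does not carry over to $O(\log k)\cdot\mathrm{OPT}$.

### 1.2 Our Techniques

**Hiding a page until it is learned.** We simulate an algorithm for known weights. A request for a page that is not yet learned is passed to it as a request for a very light dummy page. The dummy reserves a slot, in which we serve the real page and then evict it to obtain a sample. The sampling times thus do not depend on the simulated algorithm's choices. Once we condition on the estimates, that algorithm faces a fixed input with fixed weights.

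This removes several components of [13]: the upper and lower confidence bounds, the good event, the exploration term in the potential, the sampling interface, and the rebalancing after a page changes class.

**Using $k$ caches in place of a distribution.** For known weights, we keep $k$ caches and follow a random one. A step inserts or deletes one page in one cache. The resulting surplus or deficit is passed from cache to cache, with at most one move per weight class. This replaces the continuous process of [13], its matchings of measures, and its geometrically growing imbalance.

### 1.3 Related Work

The closest work is [13], which contains the only earlier proof for OWP-UW that we know of.

For known weights, the $O(\log k)$ bound is due to Bansal, Buchbinder and Naor [4], and Sections 4 and 5 are discrete versions of their arguments. The eviction rates and the potential come from [3]. Balancing the weight classes from heavy to light comes from [4]. Evicting at random in inverse proportion to weight goes back to Raghavan and Snir [14]. Fractional solutions in multiples of $1/k$ appear in Adamaszek et al. [1], and Coester and Cosson [8] develop the use of a few equally likely configurations for $k$-server. Fractional algorithms can also be derived by mirror descent [6], projections [7] or posterior matching [12]. These assume known weights and still need a rounding step.

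Our estimator is Haldane's inverse binomial sampling [11], and the moment identity in Appendix C is classical. Dagum et al. [9] use a similar stopping rule to estimate a mean with small relative error. Turning a bounded sample into a coin toss is also standard (see, e.g., [2]), as is the potential method (see [5]). None of these works is needed to check our proofs.

## 2 Preliminaries

We use the model of [13]. The input $Q$ is a fixed sequence of requests $p_1,\dots,p_T$, revealed online. The set of requested pages is $P$, and $n=|P|>k$. Each page $p$ has an unknown distribution on $(0,1]$ with mean $w_p$.

The cache starts empty, holds at most $k$ pages, and must contain $p_t$ to serve request $t$. Fetching is free. Evicting $p$ costs $w_p$ and reveals an independent sample from its distribution. As in [13], the algorithm knows $n$ and may evict voluntarily. Like the algorithm there, ours makes at most one eviction per round for the purpose of sampling. It does not need to know $T$.

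An offline solution is a sequence of sets $C^*_0=\emptyset,C^*_1,\dots,C^*_T$ with $|C_t^*|\le k$ and $p_t\in C_t^*$. In round $t$ it pays the weight of $C^*_{t-1}\setminus C^*_t$. The least total cost of such a solution is $\mathrm{OPT}(Q)$.

## 3 Algorithmic Framework and Analysis Overview

**Known weights.** A *known-weight input* $R$ is a request sequence in which each page $p$ announces a fixed weight $v_p\in(0,1]$ at its first request. Let $\mathrm{OPT}_v(R)$ be its optimal cost, and let $V$ be the total weight of its distinct pages.

In the *fractional* version, an algorithm holds between $0$ and $k$ *copies* of each page, each representing a $1/k$ fraction. It starts with none, and inserts or deletes one copy at a time. At the end of a round it must hold $k$ copies of the requested page and at most $k^2$ copies in all. Let $F$ be the total weight of the deleted copies, where a copy of $p$ weighs $v_p$.

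Sections 4 and 5 give the algorithms behind the next two lemmas.

**Lemma 2.** *There is a randomized online fractional algorithm $\mathrm{ONF}$ with $\mathbb E[F]\le 2kH_k\cdot\mathrm{OPT}_v(R)$ for every known-weight input $R$.*

**Lemma 3.** *$\mathrm{ONF}$ can be rounded online to a randomized paging algorithm $A$ with $\mathbb E[A(R)]\le \frac9k\,\mathbb E[F]+4V$.*

Together they give the classical known-weight guarantee
$$\mathbb E[A(R)]\le 18H_k\cdot \mathrm{OPT}_v(R)+4V. \tag{1}$$
The treatment of unknown weights uses no other property of $A$'s cost.

**Unknown weights.** Put $r=\lceil\log_2(2n)\rceil\ge2$ and $L=2r$. Initially every page is *unlearned*.

> **Algorithm 1 ($\mathrm{ON}$).** In round $t$:
>
> 1. If $p_t$ is learned, pass it to $A$ with weight $v_{p_t}$. Otherwise, pass to $A$ a new dummy page $d_t$ of weight $2^{-t}$.
> 2. Make the real cache equal to the set of non-dummy pages in $A$'s cache.
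> 3. If $p_t$ is unlearned, fetch it, serve it and evict it. On seeing the sample $x$, toss a coin that shows heads with probability $x$. If this is the $L$-th head of $p_t$, declare $p_t$ learned and set $v_{p_t}=L/N_{p_t}$, where $N_{p_t}$ is its number of tosses.

Step 3 has a free slot because $d_t$ is in $A$'s cache. Samples seen in Step 2 are ignored.

The tosses of a page $p$ are independent, and each shows heads with probability $w_p$. For the analysis, draw an infinite sequence of such tosses for every page in advance, independently of $A$'s random choices. Then the position $N_p$ of the $L$-th head and the estimate $v_p=L/N_p\in(0,1]$ are almost surely defined for every $p\in P$, even if $Q$ ends before $p$ is learned. Define the *distortion*
$$\rho=\max_{p\in P}\max\left\{\frac{v_p}{w_p},\frac{w_p}{v_p}\right\}.$$

**Lemma 4.** *Every page satisfies $\mathbb E[w_pN_p]=L$. Moreover, $\mathbb E[\rho]\le4$ and $\mathbb E[\rho^2]\le16$.*

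Thus learning costs at most $nL$ in expectation. Passing from true weights to estimates and back loses a factor $\rho^2$. Appendix B.2 combines these facts with (1) to prove Theorem 1, and Appendix C proves Lemma 4.

## 4 Algorithm for Fractional OWP

Let $y_p\in\{0,\dots,k\}$ be the number of *missing* copies of $p$, so that initially $y_p=k$. Let $S=\{p:y_p<k\}$ be the current set of pages of which a copy is held.

> **Algorithm 2 ($\mathrm{ONF}$).** On a request for $q$:
>
> 1. Insert copies of $q$ until $y_q=0$.
> 2. While more than $k^2$ copies are held, choose $p\in S\setminus\{q\}$ with probability proportional to $(y_p+1)/v_p$, and delete one copy of $p$.

The choice in Step 2 is always possible, since $q$ accounts for only $k$ copies. Appendix A proves Lemma 2 using a potential made of harmonic numbers. Its increments $v_p/(y_p+1)$ cancel the selection rates exactly.

## 5 Randomized Rounding

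We distribute the copies held by $\mathrm{ONF}$ among $k$ sets $C_1,\dots,C_k$, so that page $p$ lies in exactly $k-y_p$ of them. The *class* of $p$ is $\lfloor\log_2v_p\rfloor$. Let $P_{\ge j}$ be the set of pages of class at least $j$.

**Definition 5 (balance).** An integer vector is *balanced* if any two of its coordinates differ by at most one. *Level $j$* is the vector $(|C_i\cap P_{\ge j}|)_{i=1}^k$.

The sets start empty, so all levels start balanced.

> **Algorithm 3 ($A$).** Choose $I\in\{1,\dots,k\}$ uniformly at the start, independently of everything else, and run $\mathrm{ONF}$. Whenever it inserts or deletes a copy of a page $p$:
>
> 1. Correspondingly, add $p$ to a set that lacks it, or remove $p$ from a set that contains it.
> 2. For $j$ from the class of $p$ down to the lowest class seen so far: if some $a,b$ satisfy $|C_a\cap P_{\ge j}|\ge|C_b\cap P_{\ge j}|+2$, take one such pair and move one class-$j$ page of $C_a\setminus C_b$ from $C_a$ to $C_b$.
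>
> All ties are broken by a fixed rule. At the end of each round, make the cache equal to $C_I$.

**Lemma 6.** *Suppose all levels are balanced before Step 1. Then every move called for in Step 2 is possible, and all levels are balanced after Step 2.*

Appendix B.1 proves this lemma and deduces Lemma 3.

## 6 Conclusions

Unknown weights change the guarantee for weighted paging by only a constant factor and an additive $O(n\log n)$. So OWP-UW admits an $O(\log k)$-competitive algorithm in the usual sense, with an additive term that does not grow with the number of requests. The reason is that a sample costs exactly the quantity being estimated. We have not optimized the constants, and we do not claim that the additive term is optimal.

## A Analysis of the Fractional Algorithm

*Proof of Lemma 2.* Let $C^*$ be the current cache of an optimal solution for $R$, and let that solution move first in each round. Define
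$$\Phi=\sum_{p\notin C^*}v_p\,(H_k-H_{y_p}).$$
This potential is nonnegative and starts at $0$. It changes in three ways.

**Case 1: the optimum moves.** Evicting $p$ raises $\Phi$ by at most $H_kv_p$. Fetching does not raise it.

**Case 2: a copy is inserted.** The requested page $q$ is in $C^*$, so $\Phi$ is unchanged.

**Case 3: a copy is deleted.** Condition on the past. Put $s=|S|-k$ and $Z=\sum_{p\in S\setminus\{q\}}(y_p+1)/v_p$. The number of copies held is $k|S|-\sum_{p\in S}y_p>k^2$. Hence $\sum_{p\in S}y_p<ks$, and in particular $s\ge1$. Also $|S\setminus\{q\}|=k+s-1\le ks$. Therefore
$$\mathbb E[\Delta F]=\sum_{p\in S\setminus\{q\}}\frac{y_p+1}{v_pZ}\cdot v_p\le\frac{2ks}{Z}.$$
The set $S\setminus C^*$ has at least $s$ pages and does not contain $q$, so
$$\mathbb E[\Delta\Phi]=-\sum_{p\in S\setminus C^*}\frac{y_p+1}{v_pZ}\cdot\frac{v_p}{y_p+1}\le-\frac sZ .$$
Thus a deletion does not increase $F+2k\Phi$ in expectation.

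There are at most $k$ insertions and $k$ deletions per round. Summing over this bounded number of steps gives $\mathbb E[F]\le\mathbb E[F+2k\Phi]\le2kH_k\cdot\mathrm{OPT}_v(R)$. ∎

## B Proofs from Section 5 and the Main Theorem

### B.1 Analysis and Proof of Lemma 3

*Proof of Lemma 6.* Let $u_\ell$ be level $\ell$ before Step 1, and let $e_1,\dots,e_k$ be the unit vectors. Put $\sigma=1$ for an insertion and $\sigma=-1$ for a deletion. We maintain the following invariant at the start of iteration $j$:

> All levels above $j$ are balanced, and there is an index $i$ such that every level $\ell\le j$ equals $u_\ell+\sigma e_i$.

It holds in the first iteration, with $C_i$ the set changed in Step 1. If level $j$ is balanced, nothing moves and the invariant passes to $j-1$.

Otherwise, consider the chosen pair $a,b$. The set $C_a$ exceeds $C_b$ by at least two at level $j$, and by at most one at level $j+1$. So $C_a$ has more pages of class $j$ than $C_b$, and the required page exists. Moving it adds $e_b-e_a$ to every level $\ell\le j$ and leaves the higher levels alone. Since $u_j$ is balanced, a gap of two in $u_j+\sigma e_i$ can arise only as follows.

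- If $\sigma=1$, then $a=i$ and $u_j$ is smallest at coordinate $b$. Each level $\ell\le j$ becomes $u_\ell+e_b$, and $u_j+e_b$ is balanced.
- If $\sigma=-1$, then $b=i$ and $u_j$ is largest at coordinate $a$. Each level $\ell\le j$ becomes $u_\ell-e_a$, and $u_j-e_a$ is balanced.

In both cases the invariant passes to $j-1$. Levels below the lowest class equal the level of that class, so all levels end balanced. ∎

*Proof of Lemma 3.* At the end of a round, every $C_i$ contains the requested page. The sizes $|C_i|$ sum to at most $k^2$, and by Lemma 6 they differ by at most one. Hence each is at most $k$, and $A$ is feasible.

For a page $p$ of class $c$, Step 2 moves at most one page of each class $j\le c$. These pages weigh at most $\sum_{j\le c}2^{j+1}=2^{c+2}\le4v_p$ in total. So the weight removed from the sets is at most $4v_p$ for an insertion and at most $5v_p$ for a deletion.

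The deleted copies weigh $F$, and the inserted copies weigh at most $F+kV$. The total weight removed from all $k$ sets is therefore at most
$$5F+4(F+kV)=9F+4kV.$$
Algorithm $A$ pays at most the weight removed from $C_I$. Since $I$ is uniform and independent of the sets, $\mathbb E[A(R)]\le(9\,\mathbb E[F]+4kV)/k$. ∎

### B.2 Proof of Theorem 1

Condition on all the tosses. The input $R$ passed to $A$ is then fixed: it is $Q$ with the first $N_p$ requests for each page $p$ replaced by dummies (all of them, if there are fewer). Its weights are also fixed. The dummies weigh at most $1$ in total, so $V\le n+1$.

We claim that
$$\mathrm{OPT}_v(R)\le\rho\cdot\mathrm{OPT}(Q)+1. \tag{2}$$
Take an optimal solution $(C_t^*)$ for $Q$. To serve round $t$ of $R$, hold the pages of $C^*_t$ that were learned before round $t$. If $p_t$ is not among them, also hold $d_t$, in the slot of $p_t$. This uses at most $k$ slots. Since learned pages stay learned, a real page $p$ is evicted only when it leaves $C^*_t$, at cost $v_p\le\rho w_p$. Each dummy is evicted at most once. This proves (2).

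Step 3 of Algorithm 1 costs at most $\sum_pw_pN_p$ in total. Every eviction in Step 2 is also an eviction by $A$, and it costs $w_p\le\rho v_p$. By (1) and (2),
$$\mathbb E[\mathrm{ON}(Q)\mid\text{tosses}]\le\sum_{p\in P}w_pN_p+\rho\Big(18H_k\big(\rho\cdot\mathrm{OPT}(Q)+1\big)+4(n+1)\Big).$$
Taking expectations and applying Lemma 4 gives
$$\mathbb E[\mathrm{ON}(Q)]\le nL+288H_k\cdot\mathrm{OPT}(Q)+72H_k+16(n+1).$$
The theorem follows from $L\le2\log_2n+4$ and $H_k\le k\le n-1$. ∎

## C Bounding the Distortion

*Proof of Lemma 4.* Fix a page and drop its subscript. For $m\ge0$,
$$\Pr[N=L+m]=\binom{L+m-1}{m}w^L(1-w)^m .$$
Hence, for every integer $s>-L$,
$$\mathbb E\left[\frac{(N+s-1)!}{(N-1)!}\right]
=\frac{(L+s-1)!}{(L-1)!\,w^{s}}\sum_{m\ge0}\binom{L+s+m-1}{m}w^{L+s}(1-w)^m
=\frac{(L+s-1)!}{(L-1)!\,w^{s}} .$$
The sum equals $1$ because its terms form the distribution of the position of the $(L+s)$-th head.

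Taking $s=1$ gives $\mathbb E[wN]=L$. Taking $s=r$ and $s=-r$, and recalling that $L=2r$, gives
$$\mathbb E[N^r]\le\frac{L(L+1)\cdots(L+r-1)}{w^r}\le\Big(\frac{2L}{w}\Big)^r,
\qquad
\mathbb E[N^{-r}]\le\frac{w^r}{(L-1)\cdots(L-r)}\le\Big(\frac{2w}{L}\Big)^r .$$
Since $v=L/N$, both $\mathbb E[(w/v)^r]$ and $\mathbb E[(v/w)^r]$ are at most $2^r$. Bounding the maximum in $\rho^r$ by the sum of its $2n$ terms, we get
$$\mathbb E[\rho^r]\le2n\cdot2^r\le4^r.$$
As $r\ge2$, Jensen's inequality yields $\mathbb E[\rho]\le4$ and $\mathbb E[\rho^2]\le16$. ∎
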